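# Sharp limits of superlinear convergence for an interior point method with a primal-dual $l_2$ barrier penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of Newton steps that the line search interior point method of Yamashita and Yabe spends on one barrier parameter $\mu$ near a regular KKT point with an active bound. The weight in the merit function is fixed, the Armijo constant is below $1/2$, and the inner tolerance is a fixed fraction of $\mu$. The number is of order $1$, $\log(1/\mu)$ or an explicit power of $1/\mu$, depending on three exponents: $\nu$ in the merit function, $1+\tau_1$ in the barrier update, and $1+\tau_3$ in the accuracy of the Hessian approximation. Examples with two and three variables attain the bounds. It follows that the hypothesis $\tau_1<\tau_3$ for superlinear convergence can be relaxed to $\tau_1(1+\tau_1)\le1+\tau_3$ for a suitable $\nu$, and no further for any $\nu\in(0,2)$. We also find the threshold beyond which the Maratos effect can persist if the safeguard against it is omitted. For exact Hessians and $\nu\le1$ it is $\tau_1=(\sqrt{33}-3)/4$.

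## 1 Introduction

Our subject is the local cost of solving

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x'\equiv Ex\ge0 \tag{1}$$

by a primal-dual interior point method. Here $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are of class $C^2$, $m\ge0$, and $E$ consists of $n'\ge1$ distinct rows of the identity matrix. Write $w=(x,y,z)$ and $L(w)=f(x)-y^Tg(x)-z^Tx'$. Let $A$ be the Jacobian of $g$, let $X'$ and $Z$ be the diagonal matrices of $x'$ and $z$, and let $e$ be the vector of ones. Put

$$h=g(x)+\mu y,\qquad p=X'z,\qquad r(w,\mu)=(\nabla_xL(w),\ h,\ p-\mu e), \tag{2}$$

and $r_0(w)=r(w,0)$.

Yamashita and Yabe [11] solve the shifted barrier KKT conditions $r(w,\mu)=0$, $x'>0$, $z>0$ approximately for a sequence $\mu_k\downarrow0$. Their search direction satisfies

$$\begin{pmatrix}G&-A^T&-E^T\\A&\mu I&0\\ZE&0&X'\end{pmatrix}\Delta w=-r(w,\mu), \tag{3}$$

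where $G$ approximates $\nabla_x^2L(w)$. The step size comes from Armijo's rule for the merit function

$$F(w,\mu)=F_0(x,\mu)+\rho\log\frac{(e^Tp)^\nu/n'+\|h\|^2+\|p-\mu e\|^2}{(\prod_ip_i)^{\nu/n'}}, \tag{4}$$

$$F_0(x,\mu)=f(x)-\mu\sum_i\log x_i'+\frac1{2\mu}\|g(x)\|^2. \tag{5}$$

They prove global convergence for all $\rho>0$ and $\nu\in(0,2)$. They prove superlinear convergence when

$$\mu_k=\xi_k\|r_0(w_k)\|^{1+\tau_1},\qquad\|(G-\nabla^2_xL(w))\Delta x\|=O(\|\Delta w\|^{1+\tau_3}), \tag{6}$$

with $0<\tau_1<\min(1,\tau_3)$. The local proof does not involve $F$. Because Armijo's rule might reject the unit step (the Maratos effect [8]), they add a *safeguard*: the first trial point of an inner iteration is accepted if it already passes the inner stopping test. This leaves two questions. Does the Maratos effect really occur for $F$? How far can the condition $\tau_1<\tau_3$ be weakened?

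Other local analyses of interior point methods likewise show that a full step passes a residual test. See Byrd, Liu and Nocedal [1], Gould, Orban, Sartenaer and Toint [4], and, for higher order steps, Heeman and Forsgren [5]. Forsgren and Gill [3] use a different merit function for the shifted conditions, and Kato, Yabe and Yamashita [6] extend the approach of [11] to semidefinite programs. We know of no earlier answer to either question. The second matters because quasi-Newton theory normally supplies only the Dennis–Moré condition [2], with $o(\|\Delta w\|)$ in (6). Even BFGS with exact line searches can have Q-order exactly one, as Liu, Li and Wen [7] show.

We answer both questions under Assumption A below. It is the local assumption of [11] with no relation imposed between $\tau_1$ and $\tau_3$. In addition, we require an active bound, a fixed $\rho$, an Armijo constant $\varepsilon_0<1/2$ and an inner tolerance $M_c\mu$ with $M_c<1$. Define

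$$\omega=\frac{1+\tau_3}{1+\tau_1},\qquad\bar\omega=\max(1,\omega),\qquad\bar\nu=\max(1,\nu),\qquad\nu_0=2\tau_1-2(\bar\omega-1). \tag{7}$$

Let $N_k$ be the number of Newton steps spent on $\mu_k$. Without the safeguard, its worst-case order over all problems and matrices $G$ allowed by Assumption A is as follows.

| Exponents | Order of $N_k$ |
|---|---|
| $\nu\le2\omega$ and $\bar\nu\ge\nu_0$ | $1$ |
| $\nu\le2\omega$ and $\bar\nu<\nu_0$ | $\log(1/\mu_k)$ |
| $\nu>2\omega$ | $\mu_k^{-(\nu/2-\omega)}$ |

If $\tau_3<\tau_1$, the same table holds with the safeguard. Section 2 proves the upper bounds, Section 3 constructs the examples, and Section 4 draws the consequences.

Norms are Euclidean. We write $\bar p=e^Tp/n'$, $P=I-ee^T/n'$ and $d=\|Pp\|/\bar p$, so that $d$ measures how unequal the products $p_i$ are. We also put $\sigma=2-\bar\nu=\min(1,2-\nu)$ and $\ell(a)=a-\log(1+a)$.

## 2 Algorithm and upper bounds

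### 2.1 Outer and inner iterations

The following algorithm combines Algorithms IP and LS of [11]. We omit the outer stopping test, since we study infinite runs.

**Algorithm IPLS**

**Step 0.** (Initialize) Fix $\rho>0$, $\nu\in(0,2)$, $\beta\in(0,1)$, $\varepsilon_0\in(0,1/2)$ and $M_c\in(0,1)$. Take $\mu_{-1}>0$ and an interior point $w_0$ with $\|r(w_0,\mu_{-1})\|\le M_c\mu_{-1}$. Put $k=0$.

**Step 1.** (Parameters) Select $\mu_k>0$ and $\gamma_k\in(0,1)$. Put $w=w_k$.

**Step 2.** (Inner test) If $\|r(w,\mu_k)\|\le M_c\mu_k$, put $w_{k+1}=w$, increase $k$ by one and return to Step 1.

**Step 3.** (Direction) Select a symmetric matrix $G$ and solve (3) with $\mu=\mu_k$.

**Step 4.** (Step size) Let $\bar\alpha$ be the largest $\alpha\le1$ with $x'+\alpha\Delta x'\ge(1-\gamma_k)x'$ and $z+\alpha\Delta z\ge(1-\gamma_k)z$. Let $\alpha$ be the first of $\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$ for which

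$$\Phi(\alpha)\equiv F(w+\alpha\Delta w,\mu_k)-F(w,\mu_k)-\varepsilon_0\alpha\nabla F(w,\mu_k)^T\Delta w\le0. \tag{8}$$

Replace $w$ by $w+\alpha\Delta w$ and return to Step 2. □

With the safeguard, the unit step from $w_k$ is also accepted whenever $\|r(w_k+\Delta w,\mu_k)\|\le M_c\mu_k$. (Section 4 of [11] prints $\mu_{k-1}$ in this test. We use $\mu_k$, as in Theorem 3 of that paper.)

**Assumption A**

(A1) The outer iterates $w_k$ tend to a KKT point $w^*$.

(A2) The Hessians of $f$ and of each $g_i$ at $x$ differ from their values at $x^*$ by $O(\|x-x^*\|)$.

(A3) At $w^*$ the active gradients are linearly independent, strict complementarity and second order sufficiency hold, and at least one bound is active.

(A4) $\mu_k$ is given by (6), with $0<\tau_1<1$ and $\xi_k$ between two positive constants. Moreover $1-\gamma_k=O(\|r_0(w_k)\|^{\tau_2})$ for some $\tau_2>\tau_1$.

(A5) Put $H_*=\nabla_x^2L(w^*)$. For large $k$, every inner step satisfies $\|G-H_*\|\le\delta$, with $\delta$ sufficiently small, and the second relation in (6), with $0<\tau_3\le1$. □

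Lemmas 1–5 concern a single inner iteration without the safeguard. We write

$$t=\mu_{k-1},\quad\mu=\mu_k,\quad s=\|r(w,\mu)\|,\quad u=(h,\,p-\mu e),\quad q_i=\Delta x_i'\Delta z_i.$$

The lemmas hold whenever $t$ and $\|w_k-w^*\|$ are small enough. The symbols $O$, $\Theta$, $o$ refer to $t\to0$ and are uniform over the inner iterates. The letters $c$ and $C$ denote positive constants that may change from line to line. An argument $\alpha$ means evaluation at $w+\alpha\Delta w$. By (A3), $J_*=\nabla r_0(w^*)$ is nonsingular.

The first lemma adapts the estimates of [11, Theorem 3] to damped steps.

**Lemma 1** *We have $\mu=\Theta(t^{1+\tau_1})$, so that $t^2=o(\mu)$. At $w_k$, both $s$ and every $p_i$ are $\Theta(t)$. At each inner iterate where a step is computed,*

$$M_c\mu<s=O(t),\qquad\|w-w^*\|=O(s),\qquad\|\Delta w\|=\Theta(s),\qquad\bar\alpha=1,$$

*and, for $0<\alpha\le1$,*

$$\Delta w=-J_*^{-1}r+O(s^{1+\tau_3}), \tag{9}$$

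$$r(\alpha)=(1-\alpha)r+O(\alpha s^{1+\tau_3}),\qquad\|r(\alpha)\|\le(1-\alpha/2)s, \tag{10}$$

$$u(\alpha)=(1-\alpha)u+\alpha^2v,\qquad v=(O(\|\Delta x\|^2),\ q). \tag{11}$$

*Proof.* On a small ball about $w^*$ we have $\|r_0(w)\|=\Theta(\|w-w^*\|)$ and $r(w,\mu)-r_0(w)=O(\mu)$. Since $M_c<1$, every $p_i$ at $w_k$ is $\Theta(t)$. Hence $\|r_0(w_k)\|=\Theta(t)$, which gives the claims about $\mu$ and $w_k$.

Consider an iterate in the ball whose residual $s>M_c\mu$ does not exceed that of $w_k$. Then $\|w-w^*\|=O(s)$. The matrix in (3) is within $\delta+O(t)$ of $J_*$, so $\|\Delta w\|=\Theta(s)$. By (A2), the Jacobian of $r(\cdot,\mu)$ is $J_*+O(s)$ between $w$ and $w+\Delta w$. Together with (A5), this gives (9) and (10). The next iterate thus has a smaller residual and lies within $O(t)$ of $w^*$, so the argument continues by induction. The last two block rows of (3) give (11).

For each $i$, exactly one of $x_i'$ and $z_i$ is bounded away from zero, and the unit step multiplies it by $1+O(s)$. The product becomes $\mu+q_i=(1+o(1))\mu$. The other variable is therefore multiplied by

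$$(1+o(1))\,\mu/p_i. \tag{12}$$

Since $p_i=O(t)$, this factor is at least $ct^{\tau_1}>1-\gamma_k$. Hence $\bar\alpha=1$. □

### 2.2 The merit function along a Newton step

Up to an additive constant, $F=F_0+\rho\phi$, where

$$\phi=\nu\psi+\chi,\qquad\psi=\frac1{n'}\sum_i\ell\Big(\frac{p_i}{\bar p}-1\Big),\qquad\chi=\log(1+R),\qquad R=\frac{\|u\|^2}{(n')^{\nu-1}\bar p^{\,\nu}}. \tag{13}$$

The function $\psi$ is the centrality term of the Tanabe–Todd–Ye potential [9, 10]. It is invariant under scaling of $p$, and $\psi=\Theta(d^2)$ when all $p_i=\Theta(\bar p)$. A prime on $\phi,\psi,\chi$ or $R$ will denote the derivative in $\alpha$ at $\alpha=0$. From (11),

$$\psi'=-\frac\mu{n'}\sum_i\frac{(p_i-\bar p)^2}{\bar p^{\,2}p_i},\qquad R'=-\Big(2-\nu+\frac{\nu\mu}{\bar p}\Big)R. \tag{14}$$

Call an iterate *far* if all $p_i=\Theta(s)$ and $s\ge\mu^{1-\tau_1/3}$, and *near* if $u=O(t^2)$. Lemma 5 will show that only these two kinds occur.

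Put $a_i=\Delta x_i'/x_i'$ and $D=-\nabla F_0^T\Delta x$. Eliminating $\Delta y$ and $\Delta z$ from (3) gives

$$D=\Delta x^TG\Delta x+\sum_ip_ia_i^2+\frac{\|A\Delta x\|^2}\mu\ \ge\ c\Big(\|\Delta x\|^2+\sum_ip_ia_i^2+\frac{\|A\Delta x\|^2}\mu\Big). \tag{15}$$

To see the inequality, note that $p_ia_i^2=(z_i/x_i')(\Delta x_i')^2$. The weight $1/\mu$ and the weights $z_i/x_i'$ of the active bounds tend to infinity. Since $H_*$ is positive definite on the null space of the active gradients, the inequality holds for small $\delta$ and $t$.

The next lemma, a variant of the classical unit step argument [2], shows that $F_0$ never obstructs a step.

**Lemma 2** *At a far or near iterate, for $0<\alpha\le1$,*

$$F_0(\alpha)-F_0+\varepsilon_0\alpha D\le-c\alpha D.$$

*At a far iterate, $D\ge cs$.*

*Proof.* Write $g(\alpha)=g+\alpha A\Delta x+b$, where $b=O(\alpha^2\|\Delta x\|^2)$. By (3),

$$g+\alpha A\Delta x=(1-\alpha)h-\mu(y+\alpha\Delta y).$$

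Also $\|b\|^2/\mu=o(\alpha^2\|\Delta x\|^2)$. Expanding $f$ and $b$ to second order, we obtain

$$\begin{aligned}F_0(\alpha)-F_0={}&-\alpha D+\frac{\alpha^2}2\Big(\Delta x^TH_*\Delta x+\frac{\|A\Delta x\|^2}\mu\Big)+\mu\sum_i\ell(\alpha a_i)\\&+\alpha^2\|\Delta x\|^2\big(O(\|h\|/\mu)+o(1)\big).\end{aligned} \tag{16}$$

At a near iterate, $h=o(\mu)$, $p_i=(1+o(1))\mu$, and $a_i=o(1)$ by (12). Hence $\mu\ell(\alpha a_i)=(1+o(1))\alpha^2p_ia_i^2/2$.

At a far iterate, (12) gives $1+a_i=\Theta(\mu/s)=o(1)$ for each active bound. Thus $D\ge cs$. For these indices, the power series of $\ell$ on $(-1,0)$ gives

$$\mu\ell(\alpha a_i)\le\alpha^2\mu\ell(a_i)=O(\alpha^2\mu\log(s/\mu))=o(\alpha^2s).$$

For inactive bounds $a_i=O(s)$, so their terms are also $o(\alpha^2s)$. The last term of (16) is $o(\alpha^2s)$ because $s^2=o(\mu)$.

In both cases, (15) and (16) give

$$F_0(\alpha)-F_0\le-\alpha D+\tfrac12\alpha^2(1+C\delta+o(1))D.$$

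The claim follows from $\varepsilon_0<1/2$. □

**Lemma 3** *At a far iterate, $\Phi(\alpha)\le0$ for $0<\alpha\le c$, and*

$$\Phi(1)\le C\frac{\|Pq\|^2}{\mu^2}-c\Big(d^2+s^\sigma+\frac{\|A\Delta x\|^2}\mu\Big). \tag{17}$$

*If $m=0$, then also*

$$\Phi(1)\ge c\frac{\|Pq\|^2}{\mu^2}-C(d^2+s^\sigma). \tag{18}$$

*Proof.* Here $\mu=o(\bar p)$ and $\chi=\Theta(s^{2-\nu})$. By (14), $\psi'=o(\psi)$ and $\chi'=-(2-\nu+o(1))\chi$. Since $\varepsilon_0(2-\nu)<1$,

$$\phi+\varepsilon_0\phi'=\Theta(d^2+s^{2-\nu}).$$

After the unit step the products are $\mu e+q$. Therefore

$$\psi(1)=\Theta(\|Pq\|^2/\mu^2),\qquad0\le\chi(1)=O(s^4/\mu^\nu)=o(s^{2-\nu}).$$

Lemma 2 and (15) now give (17). If $m=0$, then $D=O(s)$, and (16) gives $F_0(1)-F_0\ge-Cs$. This proves (18).

Now let $\alpha\le1/2$. From (11) we get $\chi(\alpha)=\chi+\alpha\chi'+O(\alpha^2\chi)$ and

$$\frac{p(\alpha)}{1-\alpha}=p+\frac{\alpha\mu}{1-\alpha}e+O(\alpha^2s^2).$$

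Formula (14), applied at $p+\theta e$, shows that the derivative of $\psi(p+\theta e)$ in $\theta$ is $(1+o(1))\psi'/\mu\le0$ for $0\le\theta\le\mu$. The gradient of $\psi$ is $O(1/s)$ in this region. By scale invariance, $\psi(\alpha)\le\psi+\varepsilon_0\alpha\psi'+O(\alpha^2s)$. With Lemma 2 we conclude that

$$\Phi(\alpha)\le(-c\alpha+C\alpha^2)(s+s^{2-\nu}).$$

This is nonpositive for all $\alpha$ below a fixed constant. □

**Lemma 4** *At a near iterate, $\Phi(\alpha)\le0$ whenever $0<\alpha\le1$ and $\alpha s\le c\mu^{\nu/2}$.*

*Proof.* Regard $\phi$ as a function of $u$. Introduce

$$|u|_*=\frac{\|P(p-\mu e)\|}\mu+\frac{\|u\|}{\mu^{\nu/2}},\qquad V=\frac{\|q\|}\mu+\frac{\|\Delta x\|^2}{\mu^{\nu/2}}.$$

The first expression is a norm, and the vector $v$ in (11) satisfies $|v|_*=O(V)$. Throughout the region $u=O(t^2)$ we have $\psi=(1+o(1))\|Pp\|^2/(2n'\mu^2)$. There, (13), (14) and direct differentiation give

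$$\phi(u)=\Theta(|u|_*^2),\qquad\nabla\phi(u)^Tu=(2+o(1))\phi(u),\qquad|\nabla\phi(u)^Tv|\le C|u|_*V.$$

The middle relation shows that $\phi(\theta u)/\theta$ is nondecreasing for $0<\theta\le1$. Hence $\phi((1-\alpha)u)\le(1-\alpha)\phi(u)$, and (11) yields

$$\phi(\alpha)\le(1-\alpha)\phi+C\alpha^2V(\sqrt\phi+\alpha^2V).$$

Since $\phi'=-(2+o(1))\phi$ and $2\varepsilon_0<1$,

$$\phi(\alpha)-\phi-\varepsilon_0\alpha\phi'\le-c\alpha\phi+C\alpha^2V\sqrt\phi+C\alpha^4V^2\le C\alpha^3V^2.$$

For an active bound, $q_i/\mu=O(|a_i|s)$, whose square is $o(\mu a_i^2)$. For an inactive bound, (12) gives $\Delta z_i=o(\mu)$, so $q_i/\mu=o(\|\Delta x\|)$. Thus (15) gives $V^2\le(o(1)+Cs^2/\mu^\nu)D$. By Lemma 2,

$$\Phi(\alpha)\le-\alpha D\big(c-o(1)-C\alpha^2s^2/\mu^\nu\big),$$

which implies the assertion. □

### 2.3 The number of inner steps

Number the inner iterates by $j=0,1,\dots$, and put $\lambda_j=\prod_{i<j}(1-\alpha_i)$.

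**Lemma 5** *The inner iteration takes $J=O(\log(1/\mu))$ steps with $c\le\alpha_j\le\beta$, where $J\ge0$, and then a unit step. The iterates $0,\dots,J$ are far and satisfy*

$$r^j=\lambda_j\big(r^0+O(t^{1+\tau_3})\big),\qquad p^j-\mu e=\lambda_j\big(p^0-\mu e+O(t^2)\big). \tag{19}$$

*At each iterate $j<J$,*

$$d^2+s^\sigma+\|A\Delta x\|^2/\mu\le C\|Pq\|^2/\mu^2. \tag{20}$$

*The inner iteration ends after $O(1+\mu^{\omega-\nu/2})$ further steps. All of these are unit steps if $\nu<2\omega$, and there are none if $\omega>1$.*

*Proof.* Before the first unit step, $\alpha_j\le\beta$. As long as $s_j\le2\lambda_js_0$, (10) gives

$$r^{j+1}/\lambda_{j+1}-r^j/\lambda_j=O(t^{1+\tau_3}\alpha_j\lambda_j^{\tau_3}).$$

Since $\tau_3\alpha_j\lambda_j^{\tau_3}\le\lambda_j^{\tau_3}-\lambda_{j+1}^{\tau_3}$, these errors sum to $O(t^{1+\tau_3})$. Induction proves the first formula in (19). The same argument with (11) proves the second. In particular $s_j=\Theta(\lambda_jt)$ and $p_i^j=\Theta(\mu+s_j)$.

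Iterate $0$ is far because $1/(1+\tau_1)<1-\tau_1/3$. If the unit step is rejected at a far iterate, (17) gives (20). Since $q=O(s^2)$ and $\sigma\le1$, this forces $s\ge c\mu^{2/3}$. The next residual is also at least $c\mu^{2/3}$, so the next iterate is far and fails the inner test. Lemma 3 gives $\alpha_j\ge c$. Thus $\lambda_j$ decreases geometrically, and a unit step is accepted after $O(\log(1/\mu))$ steps.

After that step, $u=O(t^2)$ and $s=O(t^{1+\tau_3})=O(\mu^\omega)$. If $\omega>1$, the inner test is passed. In any case, (11) gives $\|u(\alpha)\|\le(1-\alpha)\|u\|+C\alpha t^2$, so all later iterates are near.

While $s>c\mu^{\nu/2}$, Lemma 4 and (10) show that each step reduces $s$ by at least a constant multiple of $\mu^{\nu/2}$. There are $O(\mu^{\omega-\nu/2})$ such steps, and none if $\nu<2\omega$. Afterwards every step is a unit step and replaces $s$ by $O(s^{1+\tau_3})$. A bounded number of these brings $s$ below $M_c\mu$. □

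Let $\dot w=J_*^{-1}(0,-y^*,e)$. This is the tangent at $\mu=0$ of the path $r(w,\mu)=0$. Put $q_i^*=\dot x_i'\dot z_i$.

**Theorem 1** *Let Assumption A hold. With or without the safeguard, Algorithm IPLS has the following properties.*

(i) *$N_k=O(\log(1/\mu_k)+\mu_k^{\omega-\nu/2})$.*

(ii) *Suppose that $\tau_1<\tau_3$, and that $y^*\ne0$ or $Pq^*\ne0$. Then, for every $\nu\in(0,2)$, each sufficiently late inner iteration is a single unit step.*

(iii) *If $\nu\le2\omega$ and $\bar\nu\ge\nu_0$, then $N_k=O(1)$. If both inequalities are strict, all steps are eventually unit steps.*

*Proof.* When the safeguard acts, the inner iteration is a single unit step. If $\omega>1$, it acts for all large $k$ by (10). If $\omega\le1$, the estimates below treat each inner iteration separately. We may therefore assume that there is no safeguard. Part (i) is then Lemma 5.

(ii) Here $\omega>1$, so Lemma 5 and (10) give $r(w_k,t)=O(t^\omega)$ for large $k$. Hence

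$$r(w_k,\mu)=(t-\mu)\big((0,-y^*,e)+O(t^{\omega-1})\big).$$

Since $\omega-1<\tau_3$, it follows from (9) and (19) that, for $j\le J$,

$$\Delta w=-\lambda_j(t-\mu)\big(\dot w+O(t^{\omega-1})\big),\qquad q=\lambda_j^2(t-\mu)^2\big(q^*+O(t^{\omega-1})\big). \tag{21}$$

If $y^*\ne0$, then $A(x^*)\dot x=-y^*\ne0$. At $j=0$, (20) would give $t^2/\mu\le Ct^4/\mu^2$, which is false. Hence $J=0$.

Suppose that $Pq^*\ne0$, so that $\|Pq\|=\Theta(s^2)$ for $j\le J$. Let $d_k$ be the value of $d$ at $w_k$. The inner iteration ends with the unit step from iterate $J$, so

$$d_{k+1}=\Theta(s_J^2/\mu_k),\qquad c\mu_k^{1-2\tau_1/3}\le d_{k+1}\le C\mu_{k-1}^{1-\tau_1}. \tag{22}$$

In particular $d_k/\mu_{k-1}\to\infty$. By (19), $d\ge cd_k$ at all iterates $j\le J$.

If $J\ge1$, apply (20) at $j=J-1$ and use $s_J=\Theta(s_{J-1})$. This gives $d_{k+1}\ge cd_k$. If it happened for all large $k$, then $d_k$ would decrease at most geometrically. That contradicts (22), because $\mu_k$ decreases doubly exponentially. Hence $J=0$ for arbitrarily large $k$.

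For such a $k$ we have $d_{k+1}=\Theta(\mu_{k-1}^{1-\tau_1})$. By (20), rejection of the unit step from $w_{k+1}$ would require $d_{k+1}\le C\mu_k^{1-\tau_1}$, which is false. By induction, $J=0$ from then on.

(iii) By Lemma 5, it suffices to show that $J=O(1)$, and that $J=0$ for large $k$ when $\bar\nu>\nu_0$. The case $\omega>1$, $Pq^*\ne0$ is covered by (ii). In the remaining cases,

$$\|Pq\|=O(\lambda_j^2t^{1+\bar\omega}).$$

For $\omega\le1$ this is the bound $q=O(s^2)$, and for $\omega>1$ it follows from (21). Substitution in (20) gives

$$\lambda_j^{4-\sigma}\ge ct^{\nu_0-\bar\nu}\qquad(j<J).$$

Since $\lambda_j\le(1-c)^j$, both claims follow. □

The proof of (ii) explains why the Maratos effect usually disappears. A unit step leaves the products $p_i$ slightly unequal. The next unit step makes them much more nearly equal, and the resulting decrease of $\psi$ gets it accepted.

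## 3 Lower bounds

In both examples the constants of Step 0 are arbitrary, except that $\mu_{-1}$ is small. We take $\xi_k=1$ and $1-\gamma_k=\|r_0(w_k)\|/2$.

Lemmas 1–5 can be applied inductively, one inner iteration at a time. They show that each inner iteration ends within $O(\mu_k)$ of $w^*$, so (A1) holds. Since $\|w-w^*\|=O(\|\Delta w\|)$, it suffices to check (A5) with $H_*$ in place of $\nabla_x^2L(w)$.

### 3.1 A persistent Maratos effect

**Theorem 2** *Let $0<\tau_1<1$, $0<\tau_3\le1$ and $\bar\nu<\nu_0$. For the problem*

$$\text{minimize } x_1+x_2\quad\text{subject to}\quad x_1\ge0,\ x_2\ge0, \tag{23}$$

*there is a run of Algorithm IPLS without the safeguard that satisfies Assumption A, uses positive semidefinite matrices $G$, and has*

$$N_k\ge c\log(1/\mu_k)\quad\text{for every odd }k.$$

*If $\tau_3<\tau_1$, the safeguard does not change the run. If $\tau_3=1$, the same run is obtained with exact Hessians for a modified objective whose Hessian is Lipschitz continuous.*

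*Proof.* We have $x^*=0$, $z^*=e$ and $H_*=0$, and (A2) and (A3) hold. System (3) reads

$$z+\Delta z=e+G\Delta x,\qquad z_i\Delta x_i+x_i\Delta z_i=\mu-x_iz_i.$$

Start from $x=\mu_{-1}e$, $z=e$. We shall keep $z=e$ at $w_k$ for every even $k$.

*Even $k$.* Put $\zeta=M_c\mu^{\bar\omega}/2$, $\Delta z=(-\zeta,0)$ and $\Delta x_i=\mu-x_i-x_i\Delta z_i$. Then $-\Delta x_i=\Theta(t)$. This is the Newton direction for

$$G=\operatorname{diag}(\zeta/|\Delta x_1|,\,0).$$

We have $\|G\Delta x\|=\zeta=O(t^{1+\tau_3})$ and $\|G\|=O(t^{\tau_3})$, so (A5) holds.

Since $\|q\|/\mu=O(t\mu^{\bar\omega-1})=O(t)$, the unit step is accepted by (17). The new residual is $(1+o(1))\zeta\le M_c\mu$, so the inner iteration ends. At the new point, $z=(1-\zeta,1)$ and $d=O(t\mu^{\bar\omega-1})$.

*Odd $k$.* In terms of the new value of $t$, the starting point has

$$\zeta=\Theta(t^{\bar\omega}),\qquad d=O\big(t^{\bar\omega-1+1/(1+\tau_1)}\big).$$

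Use $G=0$ throughout, except that the first step uses $G=t^{\tau_3}I$ when $\tau_3<\tau_1$. These matrices satisfy (A5). In the exceptional case the first trial point has residual at least $\|G\Delta x\|=\Theta(\mu^\omega)$ with $\omega<1$, so the safeguard does not act.

Consider an iterate $j\le J$. Since $\bar\omega<1+\tau_3$, (19) gives $\Delta z=\lambda_j\zeta((1,0)+o(1))$. By (12), $-\Delta x_i=\Theta(\lambda_jt)$. Therefore

$$\|Pq\|/\mu=\Theta(\lambda_j^2t^{\bar\omega-\tau_1}). \tag{24}$$

On the other hand, (19) gives

$$d+s^{\sigma/2}=O\big(t^{\bar\omega-1+1/(1+\tau_1)}+t+t^{\sigma/2}\big). \tag{25}$$

All three exponents in (25) exceed $\bar\omega-\tau_1$. For the first, this follows from $1/(1+\tau_1)>1-\tau_1$. For the other two, note that $1>\sigma/2$ and that $\bar\nu<\nu_0$ is equivalent to $\sigma/2>\bar\omega-\tau_1$.

By (18), (24) and (25), there is a fixed $\eta>0$ such that the unit step is rejected whenever $\lambda_j\ge t^\eta$. Since $\lambda_j\ge(1-\beta)^j$, we obtain $J\ge c\log(1/\mu)$.

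The unit step from iterate $J$ uses $G=0$. It gives $z=e$ and residual $\|q\|=O(t^2)\le M_c\mu$. This completes the induction.

*Exact Hessians.* Let $\tau_3=1$. For even $k$, let $b_k=\Theta(\mu_{k-1})$ be the value of $x_1$ at $w_k$, and let $\kappa_k$ be the nonzero entry of the matrix $G$ used there. Then $\kappa_k=\Theta(b_k)$. Take a smooth function $\vartheta\ge0$ that is supported in $[1/2,2]$ and equals one near $1$. Define

$$\tilde f(x)=x_1+x_2+\sum_{k\ \mathrm{even}}\frac{\kappa_k}2(x_1-b_k)^2\,\vartheta(x_1/b_k).$$

The summands have disjoint supports, second derivatives $O(b_k)$ and uniformly bounded third derivatives. So $\tilde f$ has a Lipschitz continuous Hessian, and $w^*$ and $H_*$ are unchanged.

For odd $k$, the iterates $0,\dots,J$ satisfy $c\mu_k^{1-\tau_1/3}\le x_1\le C\mu_{k-1}$. They therefore lie outside all the supports. Thus at every iterate of the run, $\tilde f$ has the same value and gradient as the objective of (23), and $\nabla^2\tilde f=G$. At rejected trial points its value is no smaller than before. Every decision of Armijo's rule is therefore unchanged. □

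### 3.2 A polynomial number of inner steps

If $\nu>1$, the function $F$ penalizes $\|h\|^2$ near the path with a weight of order $\mu^{-\nu}$, which exceeds the weight $\mu^{-1}$ in $F_0$. The next example uses a small Hessian error to leave an iterate on the floor of the resulting curved valley.

**Theorem 3** *Let $0<\tau_1<1$, $0<\tau_3\le1$ and $2\omega<\nu<2$. For the problem*

$$\text{minimize } x_1+\frac{M_c}4x_1^2+\frac12(x_2^2+x_3^2)\quad\text{subject to}\quad x_3-x_2^2=0,\ x_1\ge0, \tag{26}$$

*there is a run of Algorithm IPLS that satisfies Assumption A, uses uniformly positive definite matrices $G$, and has*

$$N_k\ge c\mu_k^{-(\nu/2-\omega)}\quad\text{for every odd }k.$$

*The safeguard does not change the run.*

*Proof.* The hypotheses imply $1/2<\omega<1$ and $\nu>1$. We have $x^*=0$, $y^*=0$, $z^*=1$ and $H_*=\operatorname{diag}(M_c/2,1,1)$, and (A2) and (A3) hold. Since $n'=1$, we have $P=0$ and $\psi=0$. By (17), the first step of every inner iteration is a unit step, so the safeguard changes nothing.

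Write $w^+=w+\Delta w$, $G=H_*+B$ and $b=-B\Delta x$. System (3) becomes

$$1+\tfrac12M_cx_1^+-z^+=b_1,\qquad x_2^++2x_2y^+=b_2,\qquad x_3^+-y^+=b_3, \tag{27}$$

$$x_3^++\mu y^+=x_2^2+2x_2\Delta x_2,\qquad z\Delta x_1+x_1\Delta z=\mu-x_1z. \tag{28}$$

Along any step,

$$h(\alpha)=(1-\alpha)h-\alpha^2(\Delta x_2)^2. \tag{29}$$

*The first step.* Let $0<U\le t^{1+\tau_3}$. At $w_k$ prescribe

$$z^+=1,\qquad x_2^+=U,\qquad x_3^+=y^+,$$

and determine $y^+$ and $x_1^+$ from (28). Since $w_k-w^*=O(t)$, we obtain $y^+=O(t^2)$, $x_1^+=\mu+O(t^2)$ and $|\Delta x_1|=\Theta(t)$.

The vector $b$ defined by (27) is $O(\mu+U+t^3)=O(t^{1+\tau_3})$. There is a symmetric matrix $B$, a multiple of a reflection, with $B\Delta x=-b$ and $\|B\|=\|b\|/\|\Delta x\|=O(t^{\tau_3})$. The prescribed step is thus the Newton step for a uniformly positive definite $G$ satisfying (A5).

Start from $x=(\mu_{-1},0,0)$, $y=0$, $z=1$.

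*Even $k$.* Take this step with $U=\mu^{1+\tau_3}$. The new residual has norm $M_c\mu/2+O(U+t^2)\le M_c\mu$. The inner iteration ends with $z=1$ and $x_2=\mu_k^{1+\tau_3}$.

*Odd $k$.* Take this step with $U=t^{1+\tau_3}=\Theta(\mu^\omega)$. Now $\Delta x_2=\Delta z=0$, so the new point has

$$x_1=p=\mu,\qquad h=0,\qquad x_2=U,\qquad x_3=y=U^2/(1+\mu).$$

There $\phi=0$ and $F_0\le\mu-\mu\log\mu+U^2$. Use $G=H_*$ for the rest of the inner iteration.

Everywhere $F_0\ge\mu-\mu\log\mu$. Since $F$ does not increase, all later iterates satisfy $\rho\chi\le U^2$, and hence

$$h^2+(p-\mu)^2\le CU^2p^\nu.$$

If $p>2\mu$, this would give $p\le p^{2-\nu}\le CU^2=o(\mu)$, a contradiction. Therefore

$$|h|\le K\equiv CU\mu^{\nu/2}. \tag{30}$$

With $b=0$, equations (27) and (28) give

$$y^+=-\frac{x_2^2}{1+\mu+4x_2^2},\qquad\Delta x_2=-(1+2y^+)x_2,\qquad\tfrac12\le1+2y^+\le1.$$

Thus $x_2$ decreases and stays nonnegative. Renumber the iterates so that $j=0$ is the point just constructed, and let $N$ be the first index at which $x_2\le U/2$. The inner test fails before that index, since $\|r\|\ge x_2|1+2y|\ge cU$ and $\mu=o(U)$.

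Let $l_j=\alpha_j|\Delta x_2|$ be the decrease of $x_2$ in step $j$. Then

$$U/2\le\sum_{j<N}l_j\le U,\qquad\alpha_j\le4l_j/U\quad(j<N).$$

By (29) and $h_0=0$, we have $h_j\le0$ and $|h_{j+1}|=(1-\alpha_j)|h_j|+l_j^2$. Summing and using (30), we get

$$\sum_{j<N}l_j^2=|h_N|+\sum_{j<N}\alpha_j|h_j|\le5K.$$

The Cauchy–Schwarz inequality now gives

$$N\ge\frac{U^2}{20K}\ge c\mu^{\omega-\nu/2}.$$

By Lemma 5 the inner iteration terminates, so the construction continues. □

The count in this proof uses only that $F$ does not increase. It therefore applies to any monotone choice of the later step sizes in $(0,1]$, including exact minimization over that interval.

## 4 Limits of superlinear convergence

Theorems 1–3 establish the table in Section 1. Since $\log(1/\mu_k)$ grows geometrically, they also bound the total number of Newton steps needed to reach $\|r_0(w_k)\|\le\varepsilon$. This number is $O(\log\log(1/\varepsilon))$ in the first row, where convergence is R-superlinear in the number of Newton steps. In the worst case it is $\Theta(\log(1/\varepsilon))$ in the second row, and at least a positive power of $1/\varepsilon$ in the third.

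**Corollary 1** *Let $0<\tau_1<1$ and $0<\tau_3\le1$. With or without the safeguard, there is a $\nu\in(0,2)$ for which Assumption A implies $N_k=O(1)$ if and only if*

$$\tau_1(1+\tau_1)\le1+\tau_3. \tag{31}$$

*If (31) holds, $\nu=2\tau_1$ is such a value. If it fails, then for every $\nu\in(0,2)$ some run satisfying Assumption A needs at least $c\log(1/\varepsilon)$ Newton steps.*

*Proof.* Condition (31) says that $\tau_1\le\omega$. In that case $\nu=2\tau_1$ satisfies the hypotheses of Theorem 1(iii).

Otherwise $\omega<\tau_1<1$, so $\tau_3<\tau_1$ and $\nu_0=2\tau_1>2\omega>1$. If $\nu>2\omega$, apply Theorem 3. If $\nu\le2\omega$, then $\bar\nu<\nu_0$ and Theorem 2 applies. □

Under the Dennis–Moré condition alone, the limiting value of the barrier exponent $1+\tau_1$ is the golden ratio.

**Corollary 2** *In (A5), replace $O(\|\Delta w\|^{1+\tau_3})$ by $o(\|\Delta w\|)$. The following hold with or without the safeguard.*

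(i) *If $1+\tau_1<(1+\sqrt5)/2$ and $2\tau_1<\nu<2/(1+\tau_1)$, all steps are eventually unit steps, and $o(\log(1/\varepsilon))$ steps suffice.*

(ii) *If $(1+\sqrt5)/2<1+\tau_1<2$, then for every $\nu\in(0,2)$ some run needs at least $c\log(1/\varepsilon)$ steps.*

*Proof.* (i) Lemma 1 holds with $o(s)$ in place of $O(s^{1+\tau_3})$, and Lemmas 2–4 need nothing more. The first iterate is far. Its unit step is accepted by (17), since $t^{2-2\tau_1}=o(t^\sigma)$. The later iterates are near and have $s=O(t)=o(\mu^{\nu/2})$, so Lemma 4 gives unit steps. Each step multiplies $s$ by $o(1)$. Hence $N_k=o(\log(1/\mu_k))$, and summation gives the claim.

(ii) Choose $\tau_3>0$ so small that (31) fails, and apply Corollary 1. □

Finally, taking $\tau_3=1$ in Theorems 1 and 2 shows when the safeguard is needed for Newton's method itself.

**Corollary 3** *Use exact Hessians and no safeguard, and put*

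$$\nu_1=2\tau_1-\frac{2(1-\tau_1)}{1+\tau_1}.$$

*If $\max(1,\nu)>\nu_1$, then under (A1)–(A4) every sufficiently late inner iteration is a single unit step. If $\max(1,\nu)<\nu_1$, some two-variable problem has a run satisfying (A1)–(A4) that needs $\Theta(\log(1/\varepsilon))$ steps. For $\nu\le1$, the two cases are separated by $\tau_1=(\sqrt{33}-3)/4\approx0.686$.* □

These are worst-case statements. Apart from the exact Hessian example, the matrices $G$ in Section 3 are chosen adversarially within (A5), and we do not claim that a particular quasi-Newton formula produces them. The results do not cover solutions with no active bound, a weight $\rho$ that varies with $\mu$, or other remedies such as second order corrections and nonmonotone line searches.
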